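# ON LINEAR MATRIX INEQUALITIES HAVING LEAST SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang traced the solvability of certain complementarity problems by linear programming to least elements that appear after a change of variables. We study this phenomenon for a real or complex linear matrix inequality $L(x)+Q\succeq0$, with $L$ fixed and $Q$ arbitrary. We prove that (1) all feasible instances have least solutions in one closed cone ordering exactly when each objective in some open set solves an associated rank problem for all of them, and (2) an inequality in a matrix unknown has least solutions at every block size, in compatible orderings, exactly when a linear change of variables turns it into the Riccati inequality of a stabilizable stochastic control problem.

## 1. INTRODUCTION

If a feasible set has a least element, then every strictly increasing linear form attains its minimum there. When the same ordering serves for all constant terms, the form can be chosen before the data are known. Cottle and Veinott [9] and Tamir [21] showed that least elements solving the linear complementarity problem characterize Minkowski matrices and Z-matrices. Mangasarian [14] found a larger class of complementarity problems that can be solved as linear programs. Cottle and Pang [8] then proved that these too are least-element problems, once the variables have been changed. Their broader thesis was that least elements lie behind reductions of this kind.

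Semidefinite programming has a famous reduction of the same kind. The algebraic Riccati equation of optimal control can be relaxed to a linear matrix inequality. Under a stabilizability assumption this inequality has an extremal solution, which solves the equation and is found by optimizing a trace. The extremal property goes back to Willems [22]; for stochastic systems see Ait Rami and Zhou [2] and Damm and Hinrichsen [10]. Mesbahi and Papavassilopoulos [15] brought least-element ideas from complementarity theory to rank minimization, and related classes of maps are studied in [12] and [16]. The least-element results in this literature start from a given structure. We know of no result showing that such a structure is necessary.

Our main purpose is to prove a converse. For a stabilizable Riccati inequality, the extremal solution persists when $k$ copies of the system are coupled through an arbitrary cost matrix. We show that this property characterizes such inequalities, up to a change of variables like that of [8]. Neither the ordering nor a division into states and controls is prescribed. We require only that the orderings for different $k$ be closed and compatible with one another. The use of several copies is essential: for an $n\times n$ unknown with $n\ge3$, the values $k<n$ do not suffice.

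A second purpose is to describe what happens for a single inequality. There we prove that least elements exist if and only if an open set of objectives solves a certain rank problem for all feasible data. We also find a spectral form of the Leontief property used in [8]: "one positive entry" becomes "one positive eigenvalue."

Section 2 collects notation and standard facts. Section 3 treats a single inequality. Section 4 contains the classification (Theorem 4.6) and examples showing its limits.

## 2. BACKGROUND

### 2.1 Notation and tools

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $M_n$ for $\mathbb F^{n\times n}$, $H^n$ for its Hermitian matrices, and $H^n_+$ for the positive semidefinite ones. The real space $H^n$ has inner product $\operatorname{tr}(XY)$ and dimension
$$\delta(n)=n(n+1)/2\quad(\mathbb F=\mathbb R),\qquad \delta(n)=n^2\quad(\mathbb F=\mathbb C).$$
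For a subspace $V$, let $H(V)$ and $H_+(V)$ consist of the Hermitian and the positive semidefinite matrices with range in $V$. The restriction of a Hermitian form $A$ to $V$ is $A|_V$.

An *ordering* of a Euclidean space is a closed convex cone $C$ containing no line. A point $\bar x\in S$ is the *least element* of $S$ if $S-\bar x\subset C$. The dual cone of a set $S$ is $S^\vee=\{p:\langle p,x\rangle\ge0\text{ for all }x\in S\}$. A nonzero $x\in C$ is *extreme* if it spans an extreme ray. It is *exposed by* $P\in C^\vee$ if the zeros of $\langle P,\cdot\rangle$ in $C$ are exactly the nonnegative multiples of $x$. We use the following facts (see [18], in particular §18).

(i) A closed convex cone $C$ is an ordering if and only if $C^\vee$ has an interior point. The interior of $C^\vee$ consists of the $p$ that are positive on $C\setminus\{0\}$. Hence a least element is the unique minimizer of each such $p$, and $\{x\in C:\langle p,x\rangle=1\}$ is compact.

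(ii) A nonzero ordering is generated by its extreme vectors. By Straszewicz's theorem, every extreme vector is a limit of exposed ones.

Let $\mathcal X$ be a Euclidean space of dimension $d\ge1$. Let $L:\mathcal X\to H^m$ be linear, with adjoint $\Phi$. For $Q\in H^m$ the *feasible set* is
$$F(Q)=\{x\in\mathcal X: L(x)+Q\succeq0\}.$$
We call $Q$ *feasible* if $F(Q)\neq\emptyset$, and we consider the semidefinite program
$$\text{minimize }\langle p,x\rangle\ \text{ subject to }\ x\in F(Q).\tag{2.1}$$
The duality theorem is needed in this form.

(iii) If $L(x)+Q\succ0$ for some $x$, and $\bar x$ solves (2.1), then there is $Y\succeq0$ with $\Phi(Y)=p$ and $(L(\bar x)+Q)Y=0$.

The next lemma is the usual rank reduction argument; see Pataki [17].

**Lemma 2.1.** For each $Y\succeq0$ there is $Y'\succeq0$ with $\Phi(Y')=\Phi(Y)$ whose range $V$ lies in the range of $Y$ and is such that $\Phi$ is injective on $H(V)$.

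*Proof:* Among the semidefinite matrices with the same image and with range in that of $Y$, choose $Y'$ of least rank. If $\Phi(D)=0$ for some nonzero $D\in H(V)$, then $Y'+tD$ is semidefinite and of smaller rank for a suitable real $t$. ∎

### 2.2 Z-matrices and Riccati maps

Mangasarian's matrices $M$ are those satisfying $MX=Y$, where $X$ and $Y$ have nonpositive off-diagonal entries and $r^TX+s^TY>0$ for some $r,s\ge0$. Cottle and Pang [8, Theorems 3.9 and 3.11] proved that $X$ is then nonsingular. They also proved that the substitution $x=Xv$ turns each nonempty set $\{x\ge0:q+Mx\ge0\}$ into a set with a least element, which solves the complementarity problem. We now describe the maps that will take the place of the pair $(X,Y)$.

A *$*$-map* is an $\mathbb F$-linear map $G:M_n\to M_m$ with $G(X^*)=G(X)^*$. Its adjoint for the trace inner product is written $G^\dagger$. It acts on $k\times k$ block matrices by
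$$G_k([X_{ab}])=[G(X_{ab})].$$
It is *completely positive* if $G_k(H_+^{kn})\subset H_+^{km}$ for all $k$.

The *Choi matrix* of $G$ is $J(G)=[G(e_ae_b^*)]_{a,b=1}^n$. The correspondence $G\mapsto J(G)$ is a real-linear bijection from $*$-maps onto $H^{nm}$. Under it, the maps $X\mapsto A^*XA$ correspond to the matrices $uu^*$. Thus $G$ is completely positive if and only if $J(G)\succeq0$ [6].

**Definition 2.2.** A *Riccati map* is a map of the form
$$\mathcal R(X)=E^*XE-\sum_{i=1}^rA_i^*XA_i,\qquad E,A_i\in\mathbb F^{n\times m}.\tag{2.2}$$
Equivalently, it is a $*$-map whose Choi matrix has at most one positive eigenvalue. It is *stabilizable* if, for some $Y\succeq0$,
$$\mathcal R^\dagger(Y)=EYE^*-\sum_iA_iYA_i^*\succ0 .\tag{2.3}$$

The terminology comes from control. Condition (2.3) forces $E$ to have full row rank, so $E=[I\ \ 0]$ in a suitable basis of $\mathbb F^m$. Write $z=(\text{state},\text{control})$. Let the next state be $\sum_iw_iA_iz$, with orthonormal random variables $w_i$, and let the stage cost be $z^*Qz$. Then $\mathcal R(X)+Q\succeq0$ is the Bellman inequality for the quadratic form with matrix $-X$, and (2.3) is the usual test for mean-square stabilizability. Continuous time is covered as well, because
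$$-E^*XA-A^*XE=\tfrac12(E-A)^*X(E-A)-\tfrac12(E+A)^*X(E+A).$$
Partition $S=\mathcal R(X)+Q$ according to states and controls. If $S_{22}$ is nonsingular, then $S$ has nullity $n$ exactly when $S_{11}=S_{12}S_{22}^{-1}S_{21}$. This is the algebraic Riccati equation.

The following lemma is standard; compare Schneider [20].

**Lemma 2.3.** Let $\mathcal R$ be given by (2.2), and suppose $\mathcal R^\dagger(ZZ^*)\succ0$ with $Z\in\mathbb F^{m\times n}$. Then $EZ$ is nonsingular. With $S=Z(EZ)^{-1}$, the map $X\mapsto S^*\mathcal R(X)S$ on $M_n$ has a completely positive inverse. In particular, $\mathcal R$ is injective.

*Proof:* The matrix $Y_0=EZZ^*E^*$ is positive definite. Put $T_i=A_iS$. Then $\sum_i T_iY_0T_i^*\preceq\rho Y_0$ for some $\rho\in(0,1)$. By iteration, the squared Frobenius norms of all products of $l$ factors $T_i$ have sum $O(\rho^l)$. Hence the Neumann series for the inverse of $S^*\mathcal R(X)S=X-\sum_i T_i^*XT_i$ converges. Each of its terms is completely positive. ∎

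## 3. LEAST ELEMENTS AND SEMIDEFINITE PROGRAMS

In this section $L:\mathcal X\to H^m$ is arbitrary, and $n$ is the smallest integer with $\delta(n)\ge d$. Requiring a Hermitian matrix to have nullity $n$ imposes $\delta(n)$ conditions. The counterpart of the complementarity problem is therefore the *rank problem* of finding $x$ with
$$L(x)+Q\succeq0,\qquad\dim\ker(L(x)+Q)\ge n.\tag{3.1}$$

**Definition 3.1.** Let
$$\Sigma=\{\Phi(Y):Y\succeq0,\ \operatorname{rank}Y<n\}.$$
A *chamber* is a connected component of $\mathcal X\setminus\overline\Sigma$ that meets $\Phi(H^m_+)$.

A chamber is open and does not contain $0$. Its boundary lies in $\overline\Sigma$.

We shall use the following observation several times. Given $Y\succeq0$, let $Q_Y$ be the orthogonal projection onto $\ker Y$. For $x\in F(Q_Y)$ we have $\langle\Phi(Y),x\rangle=\langle Y,L(x)+Q_Y\rangle\ge0$. Therefore
$$0\text{ minimizes }\langle\Phi(Y),\cdot\rangle\text{ on }F(Q_Y),\qquad\dim\ker Q_Y=\operatorname{rank}Y.\tag{3.2}$$

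**Proposition 3.2.** Let $O$ be a chamber. Then $d=\delta(n)$, and $O$ is an open convex cone whose points are images under $\Phi$ of semidefinite matrices of rank $n$. Every nonempty $F(Q)$ has a least element for the ordering $O^\vee$, and this element solves (3.1).

*Proof:* Fix $p\in O\cap\Phi(H_+^m)$. Call an $n$-dimensional subspace $V$ a *basis* if $\Phi$ maps $H(V)$ bijectively onto $\mathcal X$ and $p$ lies in $K_V=\Phi(H_+(V))$.

Let $Y\succeq0$ satisfy $\Phi(Y)=p$. The subspace $V$ of Lemma 2.1 has dimension at least $n$, since $p\notin\Sigma$. It also satisfies $\delta(\dim V)\le d\le\delta(n)$. Thus $d=\delta(n)$, and the range of every such $Y$ contains a basis.

For each basis $V$, the boundary of $K_V$ lies in $\Sigma$. The connected set $O$ meets $K_V$ and misses its boundary, so $O\subset\operatorname{int}K_V$. This gives the assertion about rank. Let $K$ be the intersection of the cones $K_V$ over all bases. It contains $O$, so $K^\vee$ is an ordering.

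Now let $x^0\in F(Q)$. A vector $\Phi(Y')$ with $Y'\succeq0$ is bounded below on $F(Q+I)$ by $-\langle Y',Q+I\rangle$. All vectors near $p$ have this form. Hence the set
$$\{x\in F(Q+I):\langle p,x\rangle\le\langle p,x^0\rangle\}$$
is compact. For $0<\varepsilon\le1$ it contains a minimizer $x_\varepsilon$ of $\langle p,\cdot\rangle$ on $F(Q+\varepsilon I)$.

By (iii), the kernel of $L(x_\varepsilon)+Q+\varepsilon I$ contains a basis $V$. Each $x\in F(Q)$ therefore satisfies $L(x-x_\varepsilon)|_V\succeq0$, which gives
$$x-x_\varepsilon\in K_V^\vee\subset K^\vee.$$
Let $\bar x$ be a limit point of $x_\varepsilon$ as $\varepsilon\downarrow0$. It belongs to $F(Q)$, is least for $K^\vee$, and solves (3.1).

It remains to prove $O=\operatorname{int}K$. Suppose $\Phi(Y)\in\operatorname{int}K$ with $Y\succeq0$. By (3.2) and (i), the least element of $F(Q_Y)$ is $0$. Since it solves (3.1), we have $\operatorname{rank}Y\ge n$. So the open convex set $\operatorname{int}K$ misses $\Sigma$, and hence $\overline\Sigma$. As it contains the component $O$, it equals $O$. ∎

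**Theorem 3.3.** The following statements are equivalent.

(a) There is an ordering $C$ for which every nonempty $F(Q)$ has a least element.

(b) There is a nonempty open set of vectors $p$ such that, for every feasible $Q$, the program (2.1) has optimal solutions and all of them solve (3.1).

(c) There is a chamber.

They imply $d=\delta(n)$. An ordering $C$ has the property in (a) if and only if $\operatorname{int}C^\vee$ is contained in a chamber.

*Proof:* Proposition 3.2 and (i) show that (c) implies (a), (b) and $d=\delta(n)$. They also give the "if" part of the last sentence, because $\operatorname{int}C^\vee\subset O$ implies $O^\vee\subset C$.

Assume (b). Applying (iii) with $Q=I$, we see that the open set lies in $\Phi(H^m_+)$. By (3.2) it misses $\Sigma$, and hence $\overline\Sigma$. This proves (c).

Assume (a). Again by (iii), the open convex set $\operatorname{int}C^\vee$ lies in $\Phi(H^m_+)$. It suffices to show that it misses $\Sigma$. Suppose that $\Phi(Y)\in\operatorname{int}C^\vee$, where $Y\succeq0$ has range $V$ of dimension less than $n$. By Lemma 2.1 we may take $\Phi$ to be injective on $H(V)$. The map $x\mapsto L(x)|_V$ is then surjective. Its kernel is nonzero because $\delta(\dim V)<d$.

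By (3.2), the least element of $F(Q_Y)$ is $0$, so $F(Q_Y)\subset C$. If $L(x)|_V\succ0$, a Schur complement shows that $Q_Y+tL(x)\succ0$ for small $t>0$. Hence $x\in C$. By surjectivity, every $x$ with $L(x)|_V=0$ is a limit of such points. Thus $C$ contains a line, a contradiction. ∎

**Remark 1.** The theorem already places a strong restriction on $L$. Whatever ordering is proposed, the number of real unknowns must be a triangular number if $\mathbb F=\mathbb R$ and a square if $\mathbb F=\mathbb C$.

We turn to the Leontief property. It rests on the fact that one can travel a prescribed distance inside $\overline\Sigma$ in a direction supported on any given plane.

**Definition 3.4.** A set $\Xi\subset\mathcal X$ has the *plane property* if the following holds. For every $P\in\Xi$, every two-dimensional subspace $N\subset\mathbb F^m$ and every $s>0$, there is $D\in H_+(N)$ with $\operatorname{tr}D=s$ and $P+\Phi(D)\in\Xi$.

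The admissible matrices $D$ form a compact set. Hence the plane property passes from a set to its closure.

**Lemma 3.5.** If $d=\delta(n)$ and $n\ge2$, then $\Sigma$ and $\overline\Sigma$ have the plane property.

*Proof:* Let $P=\Phi(ZZ^*)$ with $Z\in\mathbb F^{m\times(n-1)}$, and fix a unit vector $y\in N$. Consider the real-linear system
$$\Phi(ZAZ^*+ZT^*+TZ^*)=c\,\Phi(yy^*).\tag{3.3}$$
The unknowns are $A\in H^{n-1}$, $c\in\mathbb R$, and a matrix $T$ with $n-1$ columns, all in $N$. There are $d$ equations. The number of real unknowns is $d+n-1$ if $\mathbb F=\mathbb R$ and $d+2n-2$ if $\mathbb F=\mathbb C$. So there is a nonzero solution. By changing its sign we can arrange that $c\ge0$, and that $A$ has a negative eigenvalue in case $c=0$ and $A\ne0$.

Let $[0,\tau)$ be the largest interval on which $A_t=I+tA$ is positive definite. On this interval put
$$Y_t=(ZA_t+tT)A_t^{-1}(ZA_t+tT)^*,\qquad D_t=ct\,yy^*+t^2\,TA_t^{-1}T^*.$$
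Then $Y_t\succeq0$, $\operatorname{rank}Y_t<n$ and $D_t\in H_+(N)$. Expanding $Y_t$ and using (3.3), we obtain
$$\Phi(Y_t)=P+\Phi(D_t).$$
We are done if $\operatorname{tr}D_t$ takes the value $s$. Assume therefore that $\operatorname{tr}D_t<s$ throughout.

If $\tau=\infty$, then $A\succeq0$ and $c=0$. Our choice of sign gives $A=0$, so $T\neq0$ and $\operatorname{tr}D_t=t^2\operatorname{tr}TT^*$ is unbounded. Hence $\tau$ is finite.

Let $u_i$ be an orthonormal basis of eigenvectors of $A$, with eigenvalues $a_i$. Then
$$Y_t=\sum_{i=1}^{n-1}\frac{w_iw_i^*}{1+ta_i},\qquad w_i=(1+ta_i)Zu_i+tTu_i.$$
At least one index has $1+\tau a_i=0$. For every such index, the boundedness of $D_t$ forces $Tu_i=0$, so the $i$-th term tends to zero as $t\uparrow\tau$. Consequently $Y_t$ and $D_t$ have limits $Y_\tau$ and $D_\tau$, with $\operatorname{rank}Y_\tau\le n-2$ and $\operatorname{tr}D_\tau\le s$. Adding $(s-\operatorname{tr}D_\tau)yy^*$ to both completes the proof. ∎

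**Lemma 3.6.** Let $K\subset\mathcal X$ be a closed convex cone with nonempty interior. Suppose that some set $\Xi$ with the plane property contains $\partial K$ and misses $\operatorname{int}K$. Then $L(x)$ has at most one positive eigenvalue for every extreme vector $x$ of $K^\vee$.

*Proof:* The conclusion is preserved under limits. By (ii), we may assume that $x$ is a unit vector exposed by some $P$. Then $P\in\partial K\subset\Xi$.

Suppose that $L(x)$ is positive definite on a two-dimensional subspace $N$. For each $s>0$ choose $D_s$ as in Definition 3.4. Since $P+\Phi(D_s)\notin\operatorname{int}K$, there is a unit vector $x_s\in K^\vee$ with
$$\langle P,x_s\rangle+\langle D_s,L(x_s)\rangle\le0.\tag{3.4}$$
As $s\downarrow0$, every limit point of $x_s$ is a zero of $\langle P,\cdot\rangle$ in $K^\vee$. Thus $x_s\to x$, and $L(x_s)|_N\succ0$ for small $s$. The second term in (3.4) is then positive and the first is nonnegative, which is impossible. ∎

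**Theorem 3.7.** Let $d\ge2$ and let $O$ be a chamber. For every extreme vector $x$ of $O^\vee$, the matrix $L(x)$ has exactly one positive eigenvalue.

*Proof:* Lemmas 3.5 and 3.6, with $K=\overline O$ and $\Xi=\overline\Sigma$, give at most one. If $p=\Phi(Y)\in O$ with $Y\succeq0$, then $\langle Y,L(x)\rangle=\langle p,x\rangle>0$. This gives at least one. ∎

For a Minkowski matrix, every constant term is feasible and yields a least element [9]. With two or more unknowns, the semidefinite version of this requirement has only trivial solutions. In the real case this can also be deduced from Theorem 3.3 and Barvinok's rank bound [4].

**Corollary 3.8.** Let $d\ge2$. If $F(Q)$ is nonempty and has a least element, in one fixed ordering, for every $Q\in H^m$, then $L$ is a bijection onto $H^m$.

*Proof:* Take $p$ in a chamber $O$, and consider the bases in the proof of Proposition 3.2. They form a nonempty open subset of the Grassmannian of $n$-dimensional subspaces. Since $F(-I)\ne\emptyset$, the set $\{Y\succeq0:\Phi(Y)=p\}$ is compact. A limit of bases therefore contains the range of such a $Y$, and is itself a basis. By connectedness, every $n$-dimensional subspace is a basis.

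Let $x$ be extreme in $O^\vee$. If $m>n$, Theorem 3.7 provides a basis $V$ with $L(x)|_V\preceq0$. This contradicts $\langle p,x\rangle>0$. Hence $m=n$, and $\Phi$ is bijective. ∎

## 4. CONNECTION WITH RICCATI INEQUALITIES

By Theorem 3.3, the unknown of an inequality with least solutions may be regarded as a Hermitian matrix. From now on $L:M_n\to M_m$ is a $*$-map and $\Phi=L^\dagger$. Every linear map $H^n\to H^m$ extends to a $*$-map. The extension is unique when $\mathbb F=\mathbb C$; when $\mathbb F=\mathbb R$ it is part of the data.

For $k\ge1$ and $Q\in H^{km}$, put
$$F_k(Q)=\{X\in H^{kn}:L_k(X)+Q\succeq0\}.$$
If $L(X)$ is written as a sum of terms $A^*XB$, then $L_k$ is obtained by replacing each coefficient $A$ by $I_k\otimes A$. The results of Section 3 apply to $L_k$, with $kn$ in place of $n$ and with
$$\Sigma_k=\{\Phi_k(Y):Y\succeq0,\ \operatorname{rank}Y<kn\}.$$

For $R\in\mathbb F^{j\times k}$ and a $k\times k$ block matrix $X$, write
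$$R\bullet X=(R\otimes I)X(R\otimes I)^*.$$
This operation commutes with the blockwise action of $*$-maps, and $\langle P,R\bullet X\rangle=\langle R^*\bullet P,X\rangle$. The following notion of compatibility comes from Choi and Effros [7]. For the general use of dimension-free matrix inequalities, see [13].

**Definition 4.1.** A *matrix ordering* is a sequence of orderings $C_k\subset H^{kn}$ such that $R\bullet C_k\subset C_j$ for all $j$, $k$ and $R\in\mathbb F^{j\times k}$.

The dual cones then obey the same rule. The basic example is the Loewner ordering $C_k=H_+^{kn}$.

Theorem 3.7, applied to $L_n$, suggests how to proceed. An extreme vector $B\in H^{n^2}$ can be read as the Choi matrix of a map $G$. Then $L_n(B)$ is the Choi matrix of $L\circ G$, so $L\circ G$ is a Riccati map. The difficulty is to choose $B$ so that $G$ is invertible. We shall build $B$ one block at a time.

For $p\in H^n$ and $B\in H^{kn}$, put
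$$p_k=I_k\otimes p,\qquad \hat p(B)=[\operatorname{tr}(pB_{ab})]\in H^k.$$

**Lemma 4.2.** Let $(C_k)$ be a matrix ordering, $p\in\operatorname{int}C_1^\vee$ and $B\in C_k$. Then $\hat p(B)\succeq0$, and $\hat p(B)\xi=0$ implies $B(\xi\otimes I)=0$. Moreover, $p_k\in\operatorname{int}C_k^\vee$.

*Proof:* We have $\xi^*\hat p(B)\xi=\langle p,\xi^*\bullet B\rangle\ge0$, with equality only if $\xi^*\bullet B=0$. Suppose equality holds. Let $\eta\in\mathbb F^k$ and $W=(\eta\otimes I)^*B(\xi\otimes I)$. Apply to $B$ the matrix with rows $t\eta^*$ and $\pm t^{-1}\xi^*$, and let $t\downarrow0$. This shows that
$$\pm\begin{pmatrix}0&W\\W^*&0\end{pmatrix}\in C_2 .$$
Hence $W=0$ for all $\eta$, which is the second assertion. Finally, $\langle p_k,B\rangle=\operatorname{tr}\hat p(B)$ is positive unless $\hat p(B)=0$, and in that case $B=0$. ∎

In Lemmas 4.3–4.5 we fix a matrix ordering $(C_k)$ and assume that
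$$\text{for all }k,\text{ every nonempty }F_k(Q)\text{ has a least element for }C_k.\tag{4.1}$$
By Theorem 3.3, $\operatorname{int}C_k^\vee$ lies in a chamber $O_k$ of $L_k$. Fix $p\in\operatorname{int}C_1^\vee$. Then $p_k\in O_k$ for all $k$, and by Proposition 3.2,
$$p=\Phi(ZZ^*)\quad\text{for some }Z\in\mathbb F^{m\times n}.\tag{4.2}$$
If $B\in C_k$ is nonzero, then $\langle I_k\otimes ZZ^*,L_k(B)\rangle=\langle p_k,B\rangle>0$. Thus
$$L_k(B)\text{ has a positive eigenvalue for each nonzero }B\in C_k.\tag{4.3}$$

We do not know that the orderings $O_k^\vee$ are compatible. We therefore introduce
$$K_j=\{P\in H^{jn}:P\oplus0_l\in\overline O_{j+l}\text{ for all }l\ge0\},\qquad D_j=K_j^\vee,$$
where $0_l$ stands for $l$ zero blocks.

**Lemma 4.3.** The cones $D_j$ form a matrix ordering, with $D_j\subset C_j$ and $D_1\neq\{0\}$. For $P\in H^{jn}$, $l\ge1$ and $\varepsilon>0$,
$$P\oplus0_l\in\overline O_{j+l}\iff P\oplus p_l\in\overline O_{j+l}\ \Longrightarrow\ (P+\varepsilon p_j)\oplus p_l\in O_{j+l},\tag{4.4}$$
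$$P\oplus0_1\in\overline O_{j+1}\ \Longrightarrow\ P\in\overline O_j.\tag{4.5}$$

*Proof:* For nonsingular $R$, the map $P\mapsto R\bullet P$ is a homeomorphism preserving $\Sigma_k$. If $R$ is joined to $I$ by a path of nonsingular matrices, this map preserves the component $O_k$. Every singular matrix is a limit of such matrices, over either field. Hence $R\bullet\overline O_k\subset\overline O_k$ for singular $R$.

The equivalence in (4.4) follows by adding $0_j\oplus p_l\in C_{j+l}^\vee$ in one direction, and by applying the coordinate projection in the other. For the implication, add $\varepsilon p_{j+l}\in O_{j+l}$ to $P\oplus0_l$. Then rescale the last $l$ blocks by a positive diagonal matrix.

The set $\{P:P\oplus p\in O_{j+1}\}$ is open and convex, and it contains $p_j$. It misses $\Sigma_j$, since $\Sigma_j\oplus p\subset\Sigma_{j+1}$ by (4.2). So it lies in $O_j$. Letting $\varepsilon\downarrow0$ in (4.4) now proves (4.5).

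Each $K_j$ is a closed convex cone containing $C_j^\vee$. Hence $D_j$ is an ordering contained in $C_j$. Since $K_1\subset\overline O_1\ne H^n$, we have $D_1\ne\{0\}$.

Finally, let $P\in K_j$ and $R\in\mathbb F^{i\times j}$. For $k>\max(i,j)$, border $R$ with zeros to obtain a singular $k\times k$ matrix. Applying it to $P\oplus0_{k-j}$ gives $(R\bullet P)\oplus0_{k-i}\in\overline O_k$. By (4.5), this holds for all $k\ge i$. So $R\bullet K_j\subset K_i$, and the dual cones are compatible. ∎

Let $\Xi_j$ be the closure of
$$\{P\in H^{jn}:P\oplus p_l\in\overline\Sigma_{j+l}\text{ for some }l\ge1\}.\tag{4.6}$$

**Lemma 4.4.**

(a) The set $\Xi_j$ contains $\partial K_j$ and misses $\operatorname{int}K_j$.

(b) If $P\in\Xi_j$ and $U\in\mathbb F^{(j+1)m\times n}$, then $(P\oplus0_1)+\Phi_{j+1}(UU^*)\in\Xi_{j+1}$.

(c) If $B$ is extreme in $D_j$, then $L_j(B)$ has exactly one positive eigenvalue.

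*Proof:* (a) Let $P\in\partial K_j$, and take $P'\notin K_j$ close to $P$. By (4.4) and (4.5), there is $l\ge1$ with $P'\oplus p_l\notin\overline O_{j+l}$, whereas $P\oplus p_l\in\overline O_{j+l}$. The segment joining these two points meets $\partial O_{j+l}\subset\overline\Sigma_{j+l}$. So the segment from $P$ to $P'$ meets the set (4.6). Letting $P'\to P$ gives $P\in\Xi_j$.

If $P\in\operatorname{int}K_j$, then $P-\varepsilon p_j\in K_j$ for some $\varepsilon>0$. By (4.4), $P\oplus p_l\in O_{j+l}$ for every $l\geq1$. Thus the open set $\operatorname{int}K_j$ misses (4.6), and hence its closure.

(b) By continuity we may assume that $P\oplus p_l$ is a limit of matrices $\Phi_{j+l}(Y)$ with $Y\succeq0$ and $\operatorname{rank}Y<(j+l)n$. Insert a zero block row and column into $Y$ at position $j+1$, and add $UU^*\oplus0_l$. The result is semidefinite, of rank less than $(j+l+1)n$. Its image tends to
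$$\big((P\oplus0_1)+\Phi_{j+1}(UU^*)\big)\oplus p_l .$$

(c) Apply Lemma 3.5 to $L_{j+l}$, using planes contained in the first $j$ blocks. Here $(j+l)n\ge2$, and the summand $p_l$ is left unchanged. This shows that the set (4.6), and hence $\Xi_j$, has the plane property for $L_j$. Now use (a), Lemma 3.6 and (4.3). ∎

The next lemma is the main step.

**Lemma 4.5.** For $j=1,\dots,n$, the cone $D_j$ has an exposed vector $B$ with $\hat p(B)\succ0$.

*Proof:* For $j=1$, any exposed vector will do. Suppose that $j<n$, that $B\in D_j$ is exposed by $P$, and that $\hat p(B)\succ0$. Then $P\in\partial K_j\subset\Xi_j$.

For $B'\in H^{jn}$, define a Hermitian form on $\mathbb F^{jm\times n}$ by
$$\beta_{B'}(T)=\operatorname{tr}\big(T^*L_j(B')T\big)=\langle\Phi_j(TT^*),B'\rangle .$$
The form $\beta_B$ is the direct sum of $n$ copies of $L_j(B)$. By (4.3), it has at least $n$ positive squares. For $v\in\mathbb F^j$, (4.2) gives
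$$\beta_B(v\otimes Z)=v^*\hat p(B)v .$$
So $\beta_B$ is positive definite on the $j$-dimensional space of matrices $v\otimes Z$. Since $j<n$, the $\beta_B$-orthogonal complement of this space contains a matrix $T$ with $\beta_B(T)>0$. Therefore
$$\beta_B\text{ is positive definite on }\mathcal T=\{tT+v\otimes Z:\ t\in\mathbb F,\ v\in\mathbb F^j\},\tag{4.7}$$
and $\dim\mathcal T=j+1$.

For $t>0$ put
$$U_t=\begin{pmatrix}tT\\Z\end{pmatrix},\qquad P_t=(P\oplus0_1)+\Phi_{j+1}(U_tU_t^*).$$
By Lemma 4.4(a) and (b), $P_t\notin\operatorname{int}K_{j+1}$. Hence $D_{j+1}$ has an extreme vector $B_t$ with
$$\langle P_t,B_t\rangle\le0,\qquad\langle p_{j+1},B_t\rangle=1.\tag{4.8}$$
Let $t\downarrow0$ along a sequence for which $B_t$ converges to some $B_0\in D_{j+1}$. Write $B_t'\in D_j$ for the submatrix formed by the first $j$ block rows and columns of $B_t$.

Since $P_t\to P\oplus p$, we have
$$\langle P,B_0'\rangle+\hat p(B_0)_{j+1,j+1}\le0.$$
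Both terms are nonnegative, so both vanish. By Lemma 4.2, $B_0=B_0'\oplus0_1$. Since $P$ exposes $B$ and $B_0\ne0$, we get $B_0'=cB$ with $c>0$. For a sufficiently small $t$ in the sequence, it follows that $\hat p(B_t')\succ0$ and, by (4.7), that $\beta_{B_t'}$ is positive definite on $\mathcal T$. Fix such a $t$.

We claim that $\hat p(B_t)\succ0$. If not, this semidefinite matrix has a null vector. Because $\hat p(B_t')\succ0$, the null vector may be taken in the form $(-v,1)$ with $v\in\mathbb F^j$. Lemma 4.2 then shows that
$$B_t=R\bullet B_t',\qquad R=\begin{pmatrix}I_j\\v^*\end{pmatrix}.$$
Now $R^*\bullet(P\oplus0_1)=P$, and $(R^*\otimes I)U_t=tT+v\otimes Z$ is a nonzero element of $\mathcal T$. Consequently
$$\langle P_t,B_t\rangle=\langle R^*\bullet P_t,B_t'\rangle=\langle P,B_t'\rangle+\beta_{B_t'}(tT+v\otimes Z)>0.$$
This contradicts (4.8) and proves the claim.

The extreme vector $B_t$ is a limit of exposed vectors of $D_{j+1}$. Any one of them close enough to $B_t$ completes the induction. ∎

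We can now classify the inequalities satisfying (4.1).

**Theorem 4.6.** Let $L:M_n\to M_m$ be a $*$-map over $\mathbb R$ or $\mathbb C$, and let $(C_k)$ be a matrix ordering. The following statements are equivalent.

(a) For every $k\ge1$, every nonempty set $F_k(Q)$ has a least element for $C_k$.

(b) There is a bijective $*$-map $G:M_n\to M_n$ such that $L\circ G$ is a stabilizable Riccati map and $G_k(H_+^{kn})\subset C_k$ for all $k$.

*Proof:* "(b) implies (a)." This is the known direction; we include a short proof. Let $\mathcal R=L\circ G$ have the form (2.2). If $Y\succeq0$ and $\operatorname{rank}Y<kn$, then
$$\mathcal R_k^\dagger(Y)\preceq(I_k\otimes E)Y(I_k\otimes E)^*,$$
and the right side is singular. So the cone of positive definite matrices misses the set $\Sigma_k$ belonging to $\mathcal R$. It contains $\mathcal R_k^\dagger(I_k\otimes Y)$ for the matrix $Y$ in (2.3). It therefore lies in a chamber of $\mathcal R_k$. By Theorem 3.3, each nonempty feasible set of $\mathcal R_k$ has a Loewner-least element. Its image under $G_k$ is the least element of $F_k(Q)$ for $C_k$.

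"(a) implies (b)." By Lemma 4.5, there is an exposed $B\in D_n$ with $\hat p(B)\succ0$. Let $G$ be the $*$-map with Choi matrix $B$, that is,
$$G(X)=\sum_{a,b}X_{ab}B_{ab},$$
where the $X_{ab}$ are the scalar entries of $X$. The Choi matrix of $\mathcal R=L\circ G$ is $L_n(B)$. By Lemma 4.4(c) it has exactly one positive eigenvalue. Hence $\mathcal R$ is a Riccati map.

For $X\in H^n$ we have $\langle p,G(X)\rangle=\operatorname{tr}(\hat p(B)^TX)$. Together with (4.2), this gives
$$\mathcal R^\dagger(ZZ^*)=G^\dagger(p)=\hat p(B)^T\succ0.$$
So $\mathcal R$ is stabilizable. By Lemma 2.3 it is injective, and therefore $G$ is bijective.

Finally, let $u\in\mathbb F^{kn}$ have blocks $u_1,\dots,u_k$, and let $R$ be the matrix with rows $u_1^T,\dots,u_k^T$. Then
$$G_k(uu^*)=R\bullet B\in D_k\subset C_k.$$
The matrices $uu^*$ generate $H_+^{kn}$, so the proof is complete. ∎

**Corollary 4.7.** Let $L:M_n\to M_m$ be a $*$-map.

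(a) Condition (4.1) holds for some matrix ordering if and only if $L=\mathcal R\circ G^{-1}$, with $\mathcal R$ a stabilizable Riccati map and $G$ a bijective $*$-map.

(b) Condition (4.1) holds for the Loewner ordering if and only if such a factorization exists with $G$ completely positive.

*Proof:* For bijective $G$, the cones $G_k(H_+^{kn})$ form a matrix ordering. They are contained in the Loewner cones exactly when $G$ is completely positive. ∎

**Remark 2.** The factorization $L=\mathcal R\circ G^{-1}$ corresponds to $M=YX^{-1}$ in [8], and stabilizability corresponds to $r^TX+s^TY>0$. Every $p$ with $G^\dagger(p)\succ0$ makes (2.1) solve (3.1) for all feasible $Q$. This parallels the choice $p^TX>0$ in [8].

**Remark 3.** The change of variables is needed even for the Loewner ordering. Let $A=\operatorname{diag}(0,\tfrac12,-\tfrac12)$ and
$$L(X)=X-2AXA+A^2XA^2.$$
This is the square of the map $X\mapsto X-AXA$, so $G=L^{-1}$ is completely positive and Corollary 4.7(b) applies. But $I$, $A$ and $A^2$ are linearly independent. Hence $J(L)$ has two positive eigenvalues, and $L$ is not itself a Riccati map.

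**Remark 4.** Two features of the argument have precedents in operator theory, although no result from there is used in Lemmas 4.3–4.5. A condition of "one positive square" also arises from a requirement at all matrix sizes in the McCullough–Quiggin description of complete Nevanlinna–Pick kernels; see [1] and [19]. Enlarging a matrix by one row and column at a time is a familiar device in dilation theory; see [3] and [11].

We close by showing that small block sizes do not force the conclusion of Theorem 4.6.

**Example.** Let $n\ge3$ and $\Psi(X)=(n-1)(\operatorname{tr}X)I-X$ on $M_n$. Choi [5] proved that $\Psi_k$ preserves positive semidefiniteness for $k\le n-1$. On the other hand, $J(\Psi)$ has the eigenvalue $-1$, so $\Psi$ is not completely positive over either field. Put
$$L(X)=\begin{pmatrix}X&0\\0&-\Psi(X)\end{pmatrix}.$$
The constant term $Q$ remains arbitrary and need not be block diagonal.

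Here $\Phi_k(Y)=Y'-\Psi_k(Y'')$, where $Y'$ and $Y''$ are complementary principal submatrices of $Y$ of order $kn$. Let $k\le n-1$. If $Y\succeq0$ has rank less than $kn$, then $Y'$ is singular and $\Phi_k(Y)$ is not positive definite. Also, every positive definite matrix lies in $\Phi_k(H_+^{2kn})$. By Theorem 3.3, all nonempty sets $F_k(Q)$ with $k\le n-1$ have Loewner-least elements.

Suppose that $L\circ G$ were a stabilizable Riccati map for a bijective $*$-map $G$. Up to a permutation, its Choi matrix is $J(G)\oplus(-J(\Psi\circ G))$. There are two cases.

If $J(G)\preceq0$, take $u\neq0$. The matrix $N=-G(uu^*)$ is semidefinite and nonzero, so $\Psi(N)\succ0$. Then $L(G(uu^*))$ has $n$ positive eigenvalues. By (2.2) it can have at most one.

If $J(G)$ has a positive eigenvalue, then $G$ is a Riccati map and $\Psi\circ G$ is completely positive. Stabilizability of $L\circ G$ gives $Y',Y''\succeq0$ with
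$$G^\dagger(Y')\succ(\Psi\circ G)^\dagger(Y'')\succeq0.$$
Lemma 2.3, with $m=n$, shows that $G^{-1}$ is completely positive. Then so is $\Psi=(\Psi\circ G)\circ G^{-1}$, which is false.

Thus $L$ has no factorization of the kind in Corollary 4.7. Our proof of Theorem 4.6 uses all block sizes, and we have not determined whether the sizes $k\le\max(n,2)$ would suffice.
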